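\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the optimal linear convergence factor of the relaxed proximal point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed \emph{proximal point algorithm} (PPA) finds a zero of a maximal monotone operator, and it eventually converges linearly if the inverse operator is Lipschitz continuous at the origin. Gu and Yang [arXiv:1905.04537] determined the optimal convergence factor for every relaxation parameter $\gamma\in(0,2)$. The factor is the larger of two expressions, which they verified separately by means of specially chosen multipliers. We prove the same theorem by expanding two squared norms, with no multipliers and no case distinction. The two expressions turn out to be the endpoint values of one linear fractional function. The same computation locates the boundary between the two regimes and shows that the factor is attained.
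\end{abstract}

\section{Introduction}\label{sc:intro}

The \emph{proximal point algorithm} (PPA) goes back to Moreau \cite{Mor65} and Martinet \cite{Mar70}. Rockafellar \cite{Roc76} developed it for a general maximal monotone operator $T$ and proved linear convergence when $T^{-1}$ is Lipschitz continuous at the origin. Its relaxed form, with a parameter $\gamma\in(0,2)$, underlies the relaxed Douglas--Rachford method and the generalized alternating direction method of multipliers \cite{EB92}. We review only the work that bears directly on the convergence factor under Rockafellar's condition.

Tao and Yuan \cite{TY18} extended Rockafellar's rate to the relaxed PPA, with a factor that is optimal for $\gamma\in[1,2)$. Gu and Yang \cite[Theorem 3.1]{GY19} then found the optimal factor for all $\gamma\in(0,2)$. Their proof divides the parameters into two regions and, in each, adds weighted copies of the available inequalities to the squared error. It requires three multipliers, six coefficient identities, a completed square, and a further identity to compare the two resulting factors. Ouyang \cite[Theorem 3.10]{Ouy22} proved the theorem in Hilbert space, and shortened one case by correcting a misprint \cite[Remark 2.15]{Ouy22}. That proof also proceeds by cases, and it retains one multiplier, three coefficient identities and the completed square \cite[Lemma 2.14]{Ouy22}.

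A later journal article of Gu and Yang \cite{GY23} announces a unified and simplified analysis. We have not been able to consult its text and cannot rule out an overlap with it. Our comparisons therefore refer to \cite{GY19,Ouy22}.

\subsection{Contributions}
We give a proof of the theorem of Gu and Yang that takes a few lines and uses no auxiliary lemma. The theorem is theirs, and only the argument is offered as a contribution.

A standard route to a linear rate is to bound the decrease of the squared error from below, and the squared error itself from above, by multiples of the squared residual; see, e.g., \cite[Theorem 3.4]{Ouy22}. This gives a suboptimal factor. We observe that the loss comes from a single inner product, which is replaced by its smallest possible value in one estimate and by its largest in the other. Keeping it in both gives the optimal factor directly. Neither the factor nor the boundary between its two regimes has to be known in advance.

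\subsection{Notation and organization}
We follow the notation of \cite{GY19} and work in $\R^n$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The proof is unchanged in any real Hilbert space. For $c>0$ we write $J_{cT}:=(I+cT)^{-1}$ for the resolvent of $T$.

Section \ref{sc:RPPA} recalls the algorithm and the assumptions. Section \ref{sc:factor} states and proves the theorem, Section \ref{sc:optimal} reads off its optimality from the proof, and Section \ref{sc:conclusions} concludes.

\section{Relaxed PPA}\label{sc:RPPA}

Let $T:\R^n\rightrightarrows\R^n$ be maximal monotone. By Minty's theorem \cite{Min62}, $J_{cT}$ is a single-valued map on all of $\R^n$ for each $c>0$. Given $z^0\in\R^n$, $\gamma\in(0,2)$ and positive numbers $c_k$, the relaxed PPA for solving $0\in T(z)$ is
\begin{equation}\label{scheme}
\tilde z^k:=J_{c_kT}(z^k),\qquad z^{k+1}:=(1-\gamma)z^k+\gamma\tilde z^k,\qquad k=0,1,2,\ldots
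\end{equation}
The hypotheses are those of \cite{GY19}.

\begin{assumption}\label{as:c}
The proximal parameters satisfy $\inf_k c_k>0$.
\end{assumption}

\begin{assumption}\label{as:Lip}
The operator $T$ has exactly one zero $z^*$, and there are $a\ge0$ and $\tau>0$ such that $\|z-z^*\|\le a\|w\|$ for all pairs $(z,w)$ with $w\in T(z)$ and $\|w\|\le\tau$.
\end{assumption}

\begin{assumption}\label{as:k}
The index $k$ satisfies $\|z^k-\tilde z^k\|\le c_k\tau$.
\end{assumption}

\begin{remark}
Assumption \ref{as:Lip} is Rockafellar's Lipschitz continuity of $T^{-1}$ at $0$ with modulus $a$. Assumption \ref{as:c} plays no part in the one-step estimate below. Since $z^k-\tilde z^k\to0$ by \cite[Theorem 3.1]{TY18}, it ensures that Assumption \ref{as:k} holds for all large $k$.
\end{remark}

Throughout, we put $t_k:=a/c_k$. In this notation, the bound of Tao and Yuan \cite[Theorem 3.5]{TY18}, which we quote only for comparison, is
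\begin{equation}\label{TY}
\|z^{k+1}-z^*\|^2\le\Bigl(1-\frac{\min(\gamma,\,2\gamma-\gamma^2)}{t_k^2+1}\Bigr)\|z^k-z^*\|^2 .
\end{equation}

\section{Linear convergence factor}\label{sc:factor}

Denote the errors and the residual by
\[
u^k:=z^k-z^*,\qquad \tilde u^k:=\tilde z^k-z^*,\qquad r^k:=z^k-\tilde z^k .
\]
By \eqref{scheme}, we have $u^k=\tilde u^k+r^k$, $u^{k+1}=u^k-\gamma r^k$ and $r^k/c_k\in T(\tilde z^k)$. The monotonicity of $T$ gives the first of the following inequalities, and Assumptions \ref{as:Lip} and \ref{as:k} give the second:
\begin{equation}\label{facts}
\langle\tilde u^k,r^k\rangle\ge0,\qquad \|\tilde u^k\|\le t_k\|r^k\| .
\end{equation}

\begin{theorem}[Gu and Yang \cite{GY19}]\label{thm:main}
Let $T$ be maximal monotone, let $\gamma\in(0,2)$, and suppose that Assumptions \ref{as:Lip} and \ref{as:k} hold. Then $\|u^{k+1}\|^2\le\varrho_k\|u^k\|^2$, where
\[
\varrho_k:=\max(\varrho_{k,u},\varrho_{k,l}),\qquad
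\varrho_{k,u}:=1-\frac{\gamma(2-\gamma)}{t_k^2+1},\qquad
\varrho_{k,l}:=\Bigl(1-\frac{\gamma}{t_k+1}\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
By \eqref{facts} and the Cauchy--Schwarz inequality, $\langle\tilde u^k,r^k\rangle=s\|r^k\|^2$ for some $s\in[0,t_k]$ (take $s=0$ if $r^k=0$). Then $\langle u^k,r^k\rangle=(1+s)\|r^k\|^2$, and
\begin{align}
\|u^k\|^2&=\|\tilde u^k+r^k\|^2\le(t_k^2+1+2s)\|r^k\|^2,\label{size}\\
\|u^{k+1}\|^2&=\|u^k-\gamma r^k\|^2=\|u^k\|^2-\gamma(2-\gamma+2s)\|r^k\|^2.\label{decrease}
\end{align}
Since $\gamma(2-\gamma+2s)>0$, we may use \eqref{size} to eliminate $\|r^k\|^2$ from \eqref{decrease}:
\begin{equation}\label{phi}
\|u^{k+1}\|^2\le\varphi_k(s)\|u^k\|^2,\qquad
\varphi_k(s):=1-\frac{\gamma(2-\gamma+2s)}{t_k^2+1+2s}.
\end{equation}
A quotient of affine functions is monotone on any interval where its denominator is positive. Hence $\varphi_k(s)$ is at most the larger of the endpoint values
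\[
\varphi_k(0)=\varrho_{k,u}\qquad\text{and}\qquad
\varphi_k(t_k)=1-\frac{2\gamma(t_k+1)-\gamma^2}{(t_k+1)^2}=\varrho_{k,l}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:threshold}
Carrying out the division in \eqref{phi} gives
\[
\varphi_k(s)=1-\gamma+\frac{\gamma(t_k^2+\gamma-1)}{t_k^2+1+2s}.
\]
If $t_k^2+\gamma\ge1$, then $\varphi_k$ is nonincreasing and $\varrho_k=\varrho_{k,u}$. Otherwise $\varphi_k$ is increasing and $\varrho_k=\varrho_{k,l}$. This is the piecewise form of $\varrho_k$ in \cite{GY19}. The separating line $t_k^2+\gamma=1$ found there is where the last fraction vanishes.
\end{remark}

\begin{remark}
Replacing $s$ by $0$ in the numerator in \eqref{phi} and by $t_k$ in the denominator gives
\[
\varrho_k\le1-\frac{\gamma(2-\gamma)}{(t_k+1)^2}.
\]
The right side is the factor produced by the standard argument mentioned in Section \ref{sc:intro}. In particular, $\sup_k\varrho_k<1$ under Assumption \ref{as:c}, so the convergence is eventually linear.
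\end{remark}

\section{The bound is optimal}\label{sc:optimal}

We first recover the comparison with \eqref{TY} made in \cite{GY19}. For $\gamma\ge1$ the two factors agree, by Remark \ref{rem:threshold}. For $\gamma<1$ the factor $\varrho_k$ is strictly smaller, because for all $s\in[0,t_k]$,
\[
\frac{2-\gamma+2s}{t_k^2+1+2s}>\frac{1+2s}{t_k^2+1+2s}\ge\frac1{t_k^2+1}.
\]

The only estimate used to reach \eqref{phi} was $\|\tilde u^k\|\le t_k\|r^k\|$. To prove optimality, it is therefore enough to make this an equality while prescribing $s$. Plane rotations do so, and no resolvent has to be computed.

\begin{example}
For $a\ge0$ and $\theta\in[0,\pi/2]$, define $T$ on $\R^2$ through its inverse:
\[
T^{-1}:=aQ_\theta,\qquad
Q_\theta:=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.
\]
The linear map $aQ_\theta$ is monotone, since $\langle Q_\theta w,w\rangle=\cos\theta\,\|w\|^2\ge0$. Being continuous and everywhere defined, it is maximal monotone, and so is its inverse $T$. As $\|T^{-1}(w)\|=a\|w\|$, Assumption \ref{as:Lip} holds with $z^*=0$ and any $\tau>0$.

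The inclusion $r^k/c_k\in T(\tilde z^k)$ now says that $\tilde u^k=t_kQ_\theta r^k$. Thus $\|\tilde u^k\|=t_k\|r^k\|$, we may take $s=t_k\cos\theta$, and
\[
\|u^{k+1}\|^2=\varphi_k(t_k\cos\theta)\,\|u^k\|^2\qquad\text{for all }z^0\text{ and all }k.
\]
The angle $\theta=\pi/2$ gives $\varrho_{k,u}$, and $\theta=0$ gives $\varrho_{k,l}$. Hence $\varrho_k$ cannot be lowered for any $\gamma$, $a$ and $c_k$. If $c_k$ is constant, one of these two operators attains the bound at every iteration.
\end{example}

For $a>0$, the operator with $\theta=\pi/2$ is the example of \cite[Section 2.2]{TY18}, and the one with $\theta=0$ is the planar version of \cite[Example 4.2]{GY19}. Describing a pair of vectors by their length ratio and angle, and realizing extreme cases by scaled rotations, are ideas familiar from the scaled relative graph of Ryu, Hannah and Yin \cite{RHY22}. No result of that theory is needed here.

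\section{Concluding remarks}\label{sc:conclusions}

The optimal linear convergence factor of the relaxed PPA follows from the two expansions \eqref{size} and \eqref{decrease}, provided that their common cross term is kept. Its two branches correspond to the two extreme positions of the error $\tilde u^k$ relative to the residual $r^k$, namely orthogonal and parallel. Because the proof never divides by $t_k$, it covers the modulus $a=0$ without a separate argument. Because it treats one iteration at a time and uses only \eqref{facts}, it also applies when $\gamma\in(0,2)$ varies with $k$.

\end{document}
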